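# When Early-Time Training Meets the Mean Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Source-free domain adaptation (SFDA) trains on pseudo-labels that can be wrong throughout a region of the input space. The main theorem of Yi et al. (2023) models this by a Gaussian mixture whose labels are flipped whenever the margin is at most $r<1$. It asserts that an early iterate of gradient descent recovers the true label of nearly every mislabeled sample. However, the argument needs an induction along the trajectory and several auxiliary estimates. In this paper, we give a proof from the law of large numbers and one comparison of Gaussian densities. It yields the stated bound, with the same constants, for every variance, every learning rate and every $r\in[r_*,1)$, where $r_*\approx0.00125$. This range is the largest possible: we show that the published statement is false for each $r<r_*$. For the accuracy on a fresh sample, which is what the original argument actually estimates, our proof covers all $r<1$.

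## 1 Introduction

Classifiers trained on noisy labels often predict the true labels for a while before they fit the noise. This is known as the *early-time training phenomenon* (ETP). Liu et al. (2020) proved it for a linear model with random label flips. In SFDA, the labels come from a source model, whose errors are systematic. Yi et al. (2023, Theorem 4.1) state that ETP persists under such noise, and they base their method on this result. We call it the *ETP theorem*.

In this paper, we show that the ETP theorem needs no analysis of training dynamics. The first gradient step is a multiple of the label-weighted sample mean. The noise depends only on the margin along the Bayes direction, so it changes the length of the expected step but not its direction. The first iterate therefore converges to the Bayes classifier, and what remains is a calculation in one dimension.

That calculation also shows that the statement needs a correction. When $r\le0$, for example, the Bayes classifier is wrong on every mislabeled sample.

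Our contributions are as follows. (1) We give a three-step proof of the ETP theorem for $r\ge r_*$, without its small-variance assumption (Theorem 4.1, Appendix B). (2) We disprove the theorem for all remaining $r$, whatever the stopping time (Proposition 4.2). (3) We extend the proof to the stopping time used by Yi et al. and, separately, to growing dimension (Proposition 4.3). The proof in (1) uses none of the other results.

## 2 Related Work

**Early learning.** Arpit et al. (2017) observed that networks learn patterns before they memorize noise, and Liu et al. (2020) analyzed this for Gaussian mixtures. The only earlier argument we know for the ETP theorem is that of Yi et al. (2023, Appendix E), which adapts this analysis. Buna et al. (2026) obtain minimax rates for early stopping under independent label flips, and show that the population logistic minimizer in their model lies along the Bayes direction. Their results concern test error rather than accuracy on mislabeled samples.

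**The mean classifier.** Classifying with the label-weighted mean is the Averaging algorithm of Servedio (2001), studied under adversarial noise by Kalai et al. (2008). It is well known that symmetry aligns this mean with the target direction; see Balcan and Haghtalab (2020). Van Rooyen et al. (2015) observe that symmetric label noise only multiplies the mean by a positive constant. Oymak and Gulcu (2020) analyze averaging with pseudo-labels in a Gaussian mixture. Our first step is this known idea, applied to margin-dependent flips. What we add is its use for the ETP theorem, the calculation conditional on being mislabeled, and the exact range of validity.

## 3 Unbounded Label Noise

We first recall why one studies flips that occur with probability close to one. Let the source classes $y=1$ and $y=-1$ have equal priors and laws $\mathcal N(\mu_1,\sigma^2I_d)$ and $\mathcal N(\mu_2,\sigma^2I_d)$. Take $\mu_2=\mu_1+\sigma\mathbf 1_d$, as in Appendix C of Yi et al. The target domain shifts both means by $\Delta$. Let $f_S$ be the source Bayes classifier. For $\delta\in(0,1)$, put $\Lambda=\log\frac{1-\delta}{\delta}$ and $\alpha=\Delta^\top\mathbf 1_d/(\sigma d)$.

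**Proposition 3.1** (Yi et al., 2023, Theorem 3.1). *Let*
$$R_1=\Big\{x:\|x-\mu_1-\Delta\|\le\sigma\Big(\tfrac{\sqrt d}{2}-\tfrac{\Lambda}{\sqrt d}\Big)\Big\},\qquad R_2=\Big\{x:\mathbf 1_d^\top(x-\mu_1)>\tfrac{\sigma d}{2}\Big\}.$$
*In the target domain, $\Pr[f_S(x)\ne y\mid x]\ge1-\delta$ on $R_1\cap R_2$. This set is non-empty if $d\ge2\Lambda$ and $\alpha>\Lambda/d$.*

The condition $d\ge2\Lambda$, implicit in the original, makes the radius non-negative. Appendix A condenses the original likelihood-ratio argument. The proposition serves only as motivation for the model below.

## 4 Learning With Unbounded Label Noise

We use the setting in which Yi et al. carry out their proof. The samples $(x_i,y_i)$ are i.i.d., with $y$ uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,\sigma^2I_d)$, where $\|\mu\|=1$. The dimension $d$ is fixed unless stated otherwise. Write
$$yx=u\mu+w,\qquad u=y\mu^\top x\sim\mathcal N(1,\sigma^2),$$
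where $w$ is a centered Gaussian vector orthogonal to $\mu$ and independent of $u$.

The noisy label is $\tilde y=sy$, where $s=1$ if $u>r$ and $s=-1$ otherwise. Thus the mislabeled set is $B=\{i\le n:u_i\le r\}$. We assume $r<1$, which is equivalent to $p:=\Pr[u\le r]<1/2$.

Gradient descent with learning rate $\eta>0$ is run on the logistic loss:
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\tilde y_i\theta^\top x_i}\big),\qquad\theta_0=0,\qquad\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t).$$
Let $\kappa(B;\theta)$ be the fraction of $i\in B$ with $y_i\theta^\top x_i>0$. Let $\mathrm{Acc}(\theta)=\Pr[y\theta^\top x>0]$ be the accuracy on a fresh sample. Finally, put
$$g(\sigma)=\frac{\mathrm{Erf}\big[\frac{1-r}{\sqrt2\sigma}\big]}{2(1+2\sigma)\sigma}+\frac{\exp\big(-\frac{(1-r)^2}{2\sigma^2}\big)}{\sqrt{2\pi}(1+2\sigma)},\qquad\varepsilon(\sigma)=\exp\Big(-\frac{g(\sigma)^2}{200}\Big).$$

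The ETP theorem asserts that, for $r<1$ and all sufficiently small $\sigma$, some time $T$ satisfies $\kappa(B;\theta_T)\ge1-\varepsilon(\sigma)$ with probability tending to one as $n\to\infty$. Define
$$r_*=1-\frac{\sqrt{399}}{20}\approx0.00125,\qquad\text{so that}\qquad r_*(2-r_*)=\frac1{400}.$$

**Theorem 4.1.** *Let $r<1$, $\sigma>0$, $\eta>0$ and $T=1$. Almost surely,*
$$1-\kappa(B;\theta_T)\longrightarrow q:=\Pr[u\le0\mid u\le r],$$
*and the following hold for all large $n$:*

*(a) $\kappa(B;\theta_T)\ge1-\varepsilon(\sigma)$, provided $r\ge r_*$;*

*(b) $\mathrm{Acc}(\theta_T)\ge1-\varepsilon(\sigma)$.*

*In particular, (a) and (b) hold with probability tending to one.*

Appendix B contains the proof. For $0<r<1$ it gives $q\le\exp(-r(2-r)/(2\sigma^2))$. At $r=1/2$, for instance, the error exponent is at least $3/(8\sigma^2)$, while the exponent in $\varepsilon(\sigma)$ is below $1/(800\sigma^2)$.

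The next result shows that part (a) covers every $r$ for which the ETP theorem is true.

**Proposition 4.2.** *Fix $r<r_*$ and $\eta>0$. For every sufficiently small $\sigma$, almost surely for all large $n$,*
$$\kappa(B;\theta_t)<1-\varepsilon(\sigma)\qquad\text{for all }t\ge0.$$

See Appendix C for the proof. The failure is simultaneous in $t$, so a data-dependent stopping time cannot avoid it.

The ETP theorem asks only for some time $T$. Its original proof uses $\tau=\min\{t:\theta_t^\top\mu\ge0.1\}$, and borrows lemmas from a setting in which $d$ is proportional to $n$. Our argument adapts to each of these choices.

**Proposition 4.3.** *Let $r<1$ and $\eta>0$.*

*(i) If $\sigma\le\min\{1,1-r\}$, then almost surely for all large $n$, $\tau$ is finite and (a) and (b) hold for every $1\le T\le\tau$.*

*(ii) If $d/n\to\gamma\in[0,\infty)$ and $\sigma$ is small enough in terms of $r$ and $\gamma$, then (a) and (b) hold at $T=1$ with probability tending to one.*

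Both parts are proved in Appendix D.

### 4.1 Discussion on the Existing Proof

The argument of Yi et al. has two parts. The first bounds the angle between $\theta_\tau$ and $\mu$. It splits the gradient into two terms and evaluates one through truncated Gaussian integrals. It then uses Cauchy–Schwarz, concentration of Gaussian norms and two lemmas of Liu et al. (2020) to set up an induction over $t$, which closes for small $\sigma$. Step 1 of Appendix B replaces all of this with one expectation, of which only the sign is needed.

The second part converts the angle into an accuracy by treating $(yx-\mu)/\sigma$ as a standard Gaussian vector. This is valid for a fresh sample, but not for a sample conditioned to lie in $B$. The original calculation therefore concerns statement (b). Steps 2 and 3 of Appendix B handle the conditioning and establish (a).

## 5 Conclusion

In the Gaussian model of unbounded label noise, ETP holds because the noisy mean still points in the Bayes direction. This gives a short proof of the bound of Yi et al. and the exact limiting accuracy on mislabeled samples. It also shows that their statement is valid precisely for $r_*\le r<1$.

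## A Proofs for Proposition 3.1

*Proof.* On $R_2$ we have $f_S=-1$. The target log-odds of $y=1$ equal $d/2-\mathbf 1_d^\top(x-\mu_1-\Delta)/\sigma$, which is at least $\Lambda$ on $R_1$ by Cauchy–Schwarz. This proves the first claim. If $d\ge2\Lambda$, the maximum of $\mathbf 1_d^\top(x-\mu_1)$ over the ball $R_1$ is $\sigma(\alpha d+d/2-\Lambda)$. It exceeds $\sigma d/2$ when $\alpha>\Lambda/d$. ∎

## B Proofs for Theorem 4.1

*Proof.* All limits in $n$ are almost sure.

**Step 1: the first iterate aligns with $\mu$.** Since $w$ is centered and independent of $s$, the law of large numbers gives
$$\theta_1=\frac{\eta}{2n}\sum_{i=1}^n\tilde y_ix_i\longrightarrow\frac\eta2\,\mathbb E[s(u\mu+w)]=\frac{\eta b}{2}\,\mu,$$
where, because $r<1$,
$$b:=\mathbb E[su]=1-2\,\mathbb E\big[u\mathbf 1\{u\le r\}\big]\ge1-2p>0.\tag{1}$$
Hence $v:=\theta_1/\|\theta_1\|\to\mu$.

**Step 2: its accuracy tends to that of $\mu$.** Fix an integer $k\ge1$. Once $\|v-\mu\|\le1/k$, the numbers $y_iv^\top x_i$ and $u_i$ have the same sign unless $|u_i|\le\|x_i\|/k$. The fraction of such indices tends to $\Pr[|u|\le\|x\|/k]$, which tends to $0$ as $k\to\infty$. So $v$ and $\mu$ disagree on $o(n)$ samples. Since $|B|/n\to p>0$,
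$$1-\kappa(B;\theta_1)=\frac{\#\{i\in B:u_i\le0\}}{|B|}+o(1)\longrightarrow q.$$

**Step 3: comparison with $\varepsilon(\sigma)$.** Bounding $\mathrm{Erf}$ and the exponential in $g$ by $1$ gives
$$0<2\sigma g(\sigma)\le\frac{1+\sigma}{1+2\sigma}<1,\qquad\text{so}\qquad\varepsilon(\sigma)>e^{-1/(800\sigma^2)}.\tag{2}$$
Let $r\ge r_*$ and let $\varphi$ be the density of $u$. For $z\le r$,
$$\frac{\varphi(z-r)}{\varphi(z)}=\exp\Big(-\frac{r^2+2r(1-z)}{2\sigma^2}\Big)\le\exp\Big(-\frac{r(2-r)}{2\sigma^2}\Big).$$
Multiplying by $\varphi(z)$ and integrating over $z\le r$ yields
$$q=\frac{\Pr[u\le0]}{\Pr[u\le r]}\le e^{-r(2-r)/(2\sigma^2)}\le e^{-1/(800\sigma^2)}<\varepsilon(\sigma).$$
The last inequality is strict, so (a) follows from Step 2.

For (b), let $r<1$ be arbitrary and let $\Phi$ be the standard normal distribution function. By Step 1 and (2),
$$1-\mathrm{Acc}(\theta_1)=\Phi(-v^\top\mu/\sigma)\longrightarrow\Phi(-1/\sigma)\le e^{-1/(2\sigma^2)}<\varepsilon(\sigma).\qquad∎$$

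## C Proofs for Proposition 4.2

We use the uniform law of large numbers of Vapnik and Chervonenkis (1971): for i.i.d. points in $\mathbb R^d$, empirical frequencies converge almost surely to probabilities, uniformly over all half-spaces.

*Proof.* Fix an interval $I$ and apply this law to those $w_i$ with $u_i\in I$. Since $w$ is symmetric and independent of $u$, almost surely
$$\inf_\theta\frac1n\#\{i:u_i\in I,\ \theta^\top w_i\le0\}\ge\frac12\Pr[u\in I]-o(1).\tag{3}$$
Recall that $y_i\theta^\top x_i=(\theta^\top\mu)u_i+\theta^\top w_i$. If $\theta^\top\mu\ge0$, take $I=(-\infty,\min\{r,0\}]$. If $\theta^\top\mu<0$ and $r>0$, take $I=(0,r]$. In both cases, every sample counted in (3) lies in $B$ and has $y_i\theta^\top x_i\le0$. Thus, uniformly in $\theta$,
$$1-\kappa(B;\theta)\ge\begin{cases}q/2-o(1)&\text{if }\theta^\top\mu\ge0,\\ (1-q)/2-o(1)&\text{if }\theta^\top\mu<0\text{ and }r>0.\end{cases}\tag{4}$$
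Also, $\sigma g(\sigma)\to1/2$ as $\sigma\to0$, so $\sigma^2\log\varepsilon(\sigma)\to-1/800$.

**Case $0<r<r_*$.** Here $q=\Phi(-1/\sigma)/\Phi(-(1-r)/\sigma)$. Since $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$,
$$\sigma^2\log q\longrightarrow-\frac{r(2-r)}2\in\Big(-\frac1{800},0\Big)\qquad\text{as }\sigma\to0.$$
Hence $\min\{q,1-q\}/2>\varepsilon(\sigma)$ for small $\sigma$. By (4), no $\theta\in\mathbb R^d$ attains the bound when $n$ is large.

**Case $r\le0$.** Here $q=1$, and $\varepsilon(\sigma)<1/2$ for small $\sigma$. By (4), it suffices to show that $a_t:=\theta_t^\top\mu\ge0$ for all $t$. We have $a_0=0$ and
$$a_{t+1}-a_t=\frac\eta n\sum_{i=1}^n\frac{s_iu_i}{1+\exp\big(s_i(a_tu_i+\theta_t^\top w_i)\big)}.\tag{5}$$
Because $r\le0$, each summand is at least $-u_i^-$, where $u^-=\max\{-u,0\}$.

Put $c=1/(6(1+e^2))$. Take $\sigma$ so small that $\mathbb E[u^-]<\min\{c,1/\eta\}$ and $\Pr[1/2\le u\le2]>2/3$. For large $n$ we then have $m:=\frac1n\sum_iu_i^-<\min\{c,1/\eta\}$. Moreover, by (3), for every $t$ at least $n/3$ indices satisfy $u_i\in[1/2,2]$ and $\theta_t^\top w_i\le0$.

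If $0\le a_t\le1$, each of these indices contributes at least $1/(2(1+e^2))$ to the sum in (5), so $a_{t+1}\ge a_t+\eta(c-m)>0$. If $a_t>1$, then $a_{t+1}>1-\eta m>0$. The claim follows by induction. ∎

## D Proofs for Proposition 4.3

In both parts we may assume $\sigma\le\min\{1,1-r\}$. Then $p\le\Phi(-1)<1/4$, so $b\ge1/2$ by (1).

*Proof of (i).* As in Step 1, for each fixed $a$, almost surely
$$-\nabla\mathcal L(a\mu)\longrightarrow h(a)\mu,\qquad h(a)=\mathbb E\Big[\frac{su}{1+e^{asu}}\Big].$$
The map $\nabla\mathcal L$ is Lipschitz with constant $\frac1{4n}\sum_i\|x_i\|^2$, which is almost surely bounded in $n$. By induction, $\theta_t\to\lambda_t\mu$ for every fixed $t$, where $\lambda_0=0$ and $\lambda_{t+1}=\lambda_t+\eta h(\lambda_t)$.

The sigmoid is $1/4$-Lipschitz, so for $0\le a\le1/4$,
$$h(a)\ge\frac b2-\frac{a(1+\sigma^2)}4\ge\frac18.$$
Hence there is a first index $K$ with $\lambda_K>1/4$, and $\lambda_1,\dots,\lambda_K$ are positive. It follows that $\tau\le K$ for large $n$, and that $\theta_t/\|\theta_t\|\to\mu$ for $1\le t\le K$. Steps 2 and 3 apply to each of these finitely many iterates. ∎

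*Proof of (ii).* Limits in $n$ are now in probability. The vectors $z_i=s_iw_i/\sigma$ are i.i.d. standard Gaussian in $\mu^\perp$ and independent of $(u_i)$. Let $\bar z$ be their mean, $\rho=\|\bar z\|$ and $b_n=\frac1n\sum_is_iu_i$. Then
$$\tfrac2\eta\theta_1=b_n\mu+\sigma\bar z,\qquad b_n\to b,\qquad\rho^2\to\gamma,$$
the last because $n\rho^2\sim\chi^2_{d-1}$. The cosine between $\theta_1$ and $\mu$ tends to $b/\sqrt{b^2+\sigma^2\gamma}$, which is at least $1/2$ for small $\sigma$. The limiting error on a fresh sample is then at most $e^{-1/(8\sigma^2)}<\varepsilon(\sigma)$. This proves (b).

For (a), let $r\ge r_*$. The residuals $(z_i-\bar z)_i$ are independent of $\bar z$. So, jointly with $(u_i)$, the vector $(z_i^\top\bar z)_i$ has the law of $(\rho^2+\rho(G_i-\bar G))_i$. Here the $G_i$ are i.i.d. $\mathcal N(0,1)$, independent of $\rho$ and $(u_i)$, and $\bar G$ is their mean. For $i\in B$ we may therefore write
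$$\tfrac2\eta\,y_i\theta_1^\top x_i=b_nu_i-\sigma^2\big(\rho^2+\rho G_i-\rho\bar G\big).$$
This is a linear function of $(u_i,G_i,1)$ with convergent coefficients. The argument of Step 2 gives
$$1-\kappa(B;\theta_1)\longrightarrow q_\gamma:=\Pr[u\le\xi\mid u\le r],\qquad\xi=\sigma^2(\gamma+\sqrt\gamma\,G)/b,$$
with $G\sim\mathcal N(0,1)$ independent of $u$.

If $\xi\le r$, shifting the density by $r-\xi$ as in Step 3 gives
$$\Pr[u\le\xi\mid u\le r,\ G]\le\exp\Big(-\frac{(1-\xi)^2-(1-r)^2}{2\sigma^2}\Big)\le\exp\Big(\frac{2\xi-r(2-r)}{2\sigma^2}\Big).$$
If $\xi>r$, the last expression exceeds $1$, so it is still an upper bound. Averaging over $G$ and using $b\ge1/2$, we obtain
$$q_\gamma\le\exp\Big(-\frac{r(2-r)}{2\sigma^2}+\frac\gamma b+\frac{\gamma}{2b^2}\Big)\le\exp\Big(-\frac1{800\sigma^2}+4\gamma\Big).$$
On the other hand, (2) gives $(2\sigma g(\sigma))^2\le1-\sigma/(1+2\sigma)$, so
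$$\varepsilon(\sigma)\ge\exp\Big(-\frac1{800\sigma^2}+\frac1{800\sigma(1+2\sigma)}\Big).$$
Hence $q_\gamma<\varepsilon(\sigma)$ for small $\sigma$, which proves (a). ∎
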